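# Long-Run Bank Network Connectedness: How Much Memory Can a Sample Resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krampe and Margaritella (2024) split connectedness into market and idiosyncratic parts, frequency by frequency, assuming that idiosyncratic shocks decay at a fixed rate. We determine how far this assumption can be relaxed. Consider a Gaussian model with one stable factor and a VAR(1) idiosyncratic component whose slope and covariance matrices have boundedly many nonzero entries per row. Shocks may last $P$ periods and the horizon is at least $P$. Both $P$ and the dimension $N\ge T$ grow polynomially in the sample size $T$.

Every estimator of the connectedness table has worst-case squared Hellinger risk at least of order $\min\{1,P^{3/2}\sqrt{\log N}/T\}$, even if the factor is observed. Once $P^{3/2}\sqrt{\log N}\ge T$, the market, idiosyncratic and system-wide indices have no uniformly consistent estimators either. Conversely, if the factor is observed or $N\ge PT$, a computationally expensive estimator attains risk $O(P^{3/2}\log N/T)$. In these cases the longest admissible memory is $T^{2/3}$, up to logarithms.

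## 1. Introduction

The connectedness measures of Diebold and Yilmaz (2014) attribute each bank's forecast error variance to the shocks in the system. Demirer et al. (2018) compute them from a large sparse vector autoregression (VAR), and Baruník and Křehlík (2018) distribute them over frequency bands. Krampe and Margaritella (2024), KM henceforth, add a common factor, which separates market from idiosyncratic connectedness. On windows of 150 days, KM find that the market part is short-lived and that the idiosyncratic part is concentrated at the lowest frequencies. Their theory keeps the idiosyncratic VAR a fixed distance from a unit root, and their Remark 1 cautions that the window limits what "long run" can mean.

This paper quantifies the limit. We say that a VAR with slope matrix $B$ has *memory* at most $P$ if $\|B^h\|_2\le Me^{-h/P}$ for all $h$, with $M$ constant. KM's stability assumption is the case of bounded $P$. We let $P$ grow, in a Gaussian one-factor VAR(1) version of their model with bounded row sparsity.

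*How much memory should one expect to handle?* For a single autoregression, $P=o(T)$ is enough to estimate the decay rate with small relative error (Giraitis and Phillips, 2006). Since each equation of our VAR has only a few coefficients, the usual logarithmic cost of variable selection suggests $P=o(T/\log N)$. On the other hand, compounding the errors of a one-step fit gives a guarantee only for $P$ below $\sqrt T$. The answer lies in between, at $T^{2/3}$. The lower bound holds for polynomially large $N\ge T$. The upper bound also requires an observed factor or $N\ge PT$.

*Why does sparsity not help more?* A group of about $P$ banks can share one slowly decaying average, although each bank has only two neighbors in the group. Weak outside links accumulate in this average. We arrange them so that no procedure can locate them, while together they carry a fixed share of each member's variance.

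*Why do the errors not average out in an index?* The generalized variance decomposition is normalized row by row. A row total depends on whether the shocks reaching that bank are correlated with other shocks, so it depends on which banks the hidden links come from. The normalization is nonlinear, and the effect survives averaging.

The closest earlier results are the following. Basu and Michailidis (2015) and Krampe and Margaritella (2021) bound the error in sparse VAR coefficients. Dalle and De Castro (2021) give minimax bounds for these coefficients, with a dependence on the stability margin that differs between the upper and lower bounds. Krampe, Paparoditis and Trenkler (2023) and Dettaa and Wang (2024) develop multi-step inference under a fixed stability margin. Brunner and Hipp (2023) document the difficulty of estimating large connectedness tables by simulation. In fixed dimension, Phillips (1998) shows that unrestricted VAR estimates of impulse responses and variance decompositions are inconsistent near unit roots at horizons proportional to $T$. Pötscher (2002) proves lower bounds for ill-posed spectral and persistence problems.

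The obstruction found here appears much earlier, when the sample still spans about $T^{1/3}$ lifetimes of the slowest shock. It applies to every estimator, and we match it up to a factor $\sqrt{\log N}$ in risk. We know of no earlier minimax rate for connectedness as a function of memory.

## 2. Connectedness measures, factor model and estimation strategy

We observe $x_1,\dots,x_T\in\mathbb R^N$ from the stationary model
$$
x_t=\lambda f_t+\xi_t,\qquad f_t=\phi f_{t-1}+u_t,\qquad \xi_t=B\xi_{t-1}+v_t, \tag{1}
$$
where all $u_t\sim\mathcal N(0,\sigma^2)$ and $v_t\sim\mathcal N(0,\Sigma)$ are independent. Give the market shock the index $0$. The generalized impulse responses of bank $i$ are
$$
\psi_{i0}(h)=\lambda_i\sigma\phi^h,\qquad \psi_{ij}(h)=e_i^\top B^h\Sigma e_j/\sqrt{\Sigma_{jj}},\quad j=1,\dots,N.
$$
For a horizon $H\le\infty$ and a Borel set of frequencies $d\subseteq[-\pi,\pi]$, the *connectedness table* is
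$$
C^H_{ij}(d)=\frac{\theta_{ij}(d)}{\sum_{j'=0}^N\theta_{ij'}},\qquad
\theta_{ij}(d)=\frac1{2\pi}\int_d\Big|\sum_{h<H}\psi_{ij}(h)e^{-\mathrm ih\omega}\Big|^2d\omega. \tag{2}
$$
We omit the argument $d$ when $d=[-\pi,\pi]$, which gives the time-domain measures. The market, idiosyncratic and system-wide indices are
$$
C^H_{\rm Mkt}(d)=\frac1N\sum_iC^H_{i0}(d),\qquad C^H_{\rm Ids}(d)=\frac1N\sum_i\sum_{j\notin\{0,i\}}C^H_{ij}(d),\qquad C^H=C^H_{\rm Mkt}+C^H_{\rm Ids}. \tag{3}
$$
These add up over disjoint bands. Table 1 of KM applies a further band weight, which we leave out and which equals one on the full band.

We measure the error in the table by
$$
\mathcal L_d=\frac1N\sum_{i=1}^N\sum_{j=0}^N\Big(\sqrt{\hat C^H_{ij}(d)}-\sqrt{C^H_{ij}(d)}\Big)^2. \tag{4}
$$
We may assume that the rows of $\hat C^H(d)$ sum to at most one, since projecting their square roots onto the unit ball can only reduce (4). Then $\mathcal L_d\le2$, and each index computed from the estimated table has error at most $2\sqrt{\mathcal L_d}$.

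### 2.1. Estimation

The estimator has three parts, made precise in Section 4.2.

(I) One-step regressions remove the factor and give a confidence set for $B$.

(II) The $h$th powers of the matrices in this set are approximated by a finite list. Only a fraction of order $h^{-1/2}$ of the $N$ equations needs to be corrected to describe a member of the list. An $h$-step regression, in the manner of Jordà (2005), selects one member.

(III) This regression is accurate only on components of the state that survive for a long time. The other components are recovered by repeating (II) at geometrically decreasing horizons and multiplying the results.

For a correctly specified system of fixed dimension, iterating a one-step fit is asymptotically better than direct multi-step regression (Somalwar et al., 2025). Here we use multi-step regressions because they pool weak evidence across equations.

## 3. Example & Results

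We first explain the exponent informally. Take a group of $P$ banks whose average has memory $P$. Link its members, with coefficient $\beta$, to outside *sources* that also have memory $P$. A single link has a $t$-statistic of order $\beta\sqrt{TP}$, so it is invisible when $\beta^2\approx1/(TP)$.

Suppose that each source is shared by $g$ members. Regressing the group average on that source gives a $t$-statistic of order $g/\sqrt P$. Among polynomially many candidates, the source therefore stays hidden up to $g\approx\sqrt{P\log N}$. Each source contributes about $(\beta g/P)^2P^3$ to a member's variance, and there are about $P/g$ of them. Their total contribution is
$$
\beta^2gP^2\approx P^{3/2}\sqrt{\log N}/T.
$$

Theorems 1–3 make this rigorous and show that, up to logarithms, no other network is harder. Under the assumptions of Section 4:

| Memory | Table and indices |
|---|---|
| $P=o\big((T/\log N)^{2/3}\big)$ | uniformly consistently estimable, if $f_t$ is observed or $N\ge PT$ |
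| $P\ge(T/\sqrt{\log N})^{2/3}$ | not uniformly consistently estimable, even if $f_t$ is observed |

For $T=150$ we have $T^{2/3}\approx28$. The results are asymptotic, so this number indicates a scale and does not test KM's empirical findings.

**Remark 1 (One-step accuracy).** Suppose that an estimate $B'$ has memory at most $P$ and one-step excess prediction error $O(\log N/T)$ in every equation. The identity
$$(I-zB')^{-1}-(I-zB)^{-1}=z(I-zB')^{-1}(B'-B)(I-zB)^{-1}$$
and Parseval's formula bound its contribution to (4) by $O(P^2\log N/T)$. One-step accuracy alone cannot give consistency beyond $\sqrt T$. To see this, link all $m\asymp P$ members of each group in Section 4.1 to one source of its own, with $\beta^2=1/(4mP^2)$. Deleting these links costs only $O(P^{-2})$ in one-step error, but removes a fixed share from every member's row.

**Remark 2 (Correlated shocks).** If $\Sigma$ is diagonal, then $C^\infty_{\rm Mkt}=N^{-1}\sum_i\lambda_i^2\operatorname{Var}(f_t)/\operatorname{Var}(x_{it})$. Under the conditions of Lemma 4, this is estimable with error $O_P(\sqrt{P\log N/T})$. The barrier at $T^{2/3}$ for the market index therefore needs correlated shocks. Known $2\times2$ blocks in $\Sigma$ are enough to produce it.

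## 4. Technical Details

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Fix $k\ge3$ and $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant. The constant $c>0$ and the constants in $\lesssim$ and $\asymp$ depend only on $k$ and $M$. All statements are for $T$ large enough in terms of $k$ and $M$.

**Assumption 1** (*Sparsity and memory*). Each row of $B$ has at most $k$ nonzero entries, and $\|B^h\|_2\le Me^{-h/P}$ for all $h\ge0$.

**Assumption 2** (*Innovations*). Each row of $\Sigma$ has at most $k$ nonzero entries, and $M^{-1}I\preceq\Sigma\preceq MI$.

**Assumption 3** (*Factor and loadings*). $|\phi|\le1-1/M$, $\ M^{-1}\le\sigma^2\le M$, $\ \max_i|\lambda_i|\le M$, and $N^{-1}\sum_i\lambda_i=1$.

Let $\Theta(P)$ be the class of models (1) satisfying Assumptions 1–3. Estimators may use $k$, $M$ and $P$. Throughout,
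$$
T\le N\le T^M,\qquad T^{1/M}\le P\le T^{1-1/M},\qquad P\le H\le\infty. \tag{5}
$$
A band $d$ is called *long-run* if it contains $[-1/P,1/P]$. The full band is one example.

### 4.1. Details on the Lower Bounds

Choose powers of two $m=2^\ell$ and $g$ with $P/2<m\le P$ and $\sqrt{m\log N}\le g<2\sqrt{m\log N}$. For a small constant $c_0=c_0(M)\le1/4$, set
$$
\rho=e^{-2/P},\quad n=\frac m{2g},\quad w=\Big\lfloor\frac N{6n}\Big\rfloor,\quad \epsilon=c_0\min\Big\{1,\frac{gP}T\Big\},\quad \beta^2=\frac{\epsilon}{gP^2},\quad \zeta=N^{1/(2M)}.
$$
By (5), $n\to\infty$, and
$$
\beta^2TP\le c_0,\qquad \frac nw\le\frac{3m}{N\log N}\le\frac1{2\zeta^2}. \tag{6}
$$

Take $\lambda_i=1$, $\phi=0$ and $\Sigma_{ii}=1$. The constant $\sigma^2$ is fixed after Lemma 2. The banks are of four kinds.

- *Receivers* form $q=\lfloor N/(2m)\rfloor$ groups of size $m$, each indexed by $\{0,1\}^\ell$. A group has slope matrix $\rho Q$, where the de Bruijn matrix $Q$ has $Q_{uu'}=1/2$ if $u'=(u_2,\dots,u_\ell,*)$ and zero otherwise. It is doubly stochastic, and each row of $Q^h$ is uniform on $2^{\min(h,\ell)}$ entries.
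- *Sources* are AR(1) processes with coefficient $\rho$. They form $n$ pools of size $2w$.
- *Partners* are white noise. In each pool, $w$ sources are *paired*: each has its own partner, with innovation correlation $1/2$. All other innovations are uncorrelated.
- The remaining banks are isolated white noise.

Only the links from sources to receivers are unknown. Given a distribution $\nu$ on $[0,1]$, we draw them independently for each group as follows.

1. Draw $p\sim\nu$. Independently for each pool $l$, choose a source $J_l$. With probability $p$ it is uniform among the paired sources of the pool, and otherwise it is uniform among the unpaired ones.
2. Split the group into $g$ fixed cells of $2n$ banks. In each cell, draw an independent uniform injection of $\{1,\dots,n\}$. Let $S_l$ consist of the $g$ images of $l$.
3. Draw independent fair bits $a_l$, and set $B_{iJ_l}=\beta a_l$ for $i\in S_l$.

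The matrix $B$ is nonnegative and has at most three nonzero entries per row. It is block triangular with spectral radius $\rho$.

Let $Z$ collect the idiosyncratic paths of all non-receivers. For one group, with idiosyncratic vector $\xi^\circ_t$, the $m\times2T$ matrix $Y=(\xi^\circ_t-\rho Q\xi^\circ_{t-1})_{-T<t\le T}$ satisfies
$$
Y=\beta\sum_{l=1}^na_l\mathbf 1_{S_l}z_{J_l}^\top+V,\qquad z_j=(\xi_{j,t-1})_{-T<t\le T}, \tag{7}
$$
where $V$ is standard Gaussian and independent of $Z$.

**Lemma 1.** If $c_0$ is small enough, then with prior probability at least $1-1/N$ we have $\|B\|_2\le e^{-1/P}$. For every realization of the links, $(x_t,f_t)_{1\le t\le T}$ can be simulated from $Z$ and the matrices $Y$, without knowing the links, up to total variation $1/N$.

**Lemma 2.** For each long-run band $d$ there is a deterministic $\epsilon_d\asymp\epsilon$ such that, uniformly over receivers $i$, pools $l$ and realizations of the links,
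$$
\theta_{iJ_l}(d)=a_l\,\frac{2\epsilon_d}{n}\,(1+o(1)).
$$
The partner of $J_l$, if there is one, contributes one quarter of this amount. The entries $\theta_{ij}(d)$ within the group do not depend on the links, and on the full band they sum to a number $\kappa\in[1,4]$ that does not depend on $i$. All other idiosyncratic entries of row $i$ vanish. Writing $\epsilon_*$ for the full-band value, $\epsilon_d/\epsilon_*\ge c_1$ for an absolute constant $c_1\in(0,1]$.

We take $\sigma^2=5/c_1$ and $M_0\ge\sigma^2$. On the event in Lemma 1, the model then belongs to $\Theta(P)$.

The marginal law of $Y$ does not depend on $J=(J_1,\dots,J_n)$. Let $\mathbb P_0$ be the product of the marginal laws of $Y$ and $Z$. Let $L_J$ be the density of $(Y,Z)$ given $J$ with respect to $\mathbb P_0$, with the $a_l$ and $S_l$ integrated out.

**Lemma 3.** The moment $\mathbb E_0L_JL_{J'}$ depends only on $r=\#\{l:J_l=J_l'\}$. If $c_0$ is small enough, its value $\chi_r$ satisfies $\chi_r\le\zeta^r$ for all $0\le r\le n$.

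Hiding about $\sqrt m$ weak coordinates among $m$ is familiar from sparse detection and from the estimation of sums (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). Lemma 3 hides $n$ such sets at once, with persistent random regressors.

**Theorem 1.** Under (5), for every long-run band $d$ and every estimator based on $(x_t,f_t)_{1\le t\le T}$,
$$
\sup_{\Theta(P)}\mathbb E\,\mathcal L_d\ \ge\ c\,\min\Big\{1,\frac{P^{3/2}\sqrt{\log N}}T\Big\}.
$$

**Theorem 2.** Assume (5) and $P^{3/2}\sqrt{\log N}\ge T$. Let $\mathcal I$ be $C^H$, $C^H_{\rm Mkt}$, or $C^H_{\rm Ids}(d)$ for a long-run band $d$. Every estimator based on $(x_t,f_t)_{1\le t\le T}$ satisfies
$$
\sup_{\Theta(P)}\mathbb P\big(|\hat{\mathcal I}-\mathcal I|\ge c\big)\ge\tfrac12-o(1).
$$

The proof of Theorem 2 uses priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Since the classes $\Theta(P)$ are nested, its time-domain conclusions hold whenever both $P$ and $H$ are at least $(T/\sqrt{\log N})^{2/3}$, whichever is larger.

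### 4.2. Details on the Estimation Procedure

Assume now that $f_t$ is observed or that $N\ge PT$. Put $\tilde f_t=f_t$ in the first case. In the second, put $\tilde f_t=N^{-1}\sum_ix_{it}$, as in Pesaran (2006). Let $\mathcal F_t$ be generated by the innovations up to time $t$, and set
$$
\delta^2=\frac{\log N}T,\qquad \eta=P^{3/2}\delta^2,\qquad G_s(A)=\sum_{u<s}A^u(A^u)^\top .
$$
We write $G_s=G_s(B)$.

**Lemma 4.** The first $T_0=\lfloor T/2\rfloor$ observations yield estimators with the following properties on an event $\mathcal E\in\mathcal F_{T_0}$ of probability at least $1-1/N$.

(a) The rows of $\hat B$ have at most $k$ nonzero entries, and $\max_i\|e_i^\top(\hat B-B)G_\infty^{1/2}\|_2\lesssim\delta$.

(b) $\max_i|\hat\lambda_i-\lambda_i|+\|\hat\Sigma-\Sigma\|_2+|\hat\phi-\phi|+|\hat\sigma-\sigma|\lesssim\delta$.

(c) $\max_i|\hat V_i/\operatorname{Var}(x_{it})-1|\lesssim\sqrt P\,\delta$. In particular, $\hat V_i\asymp(G_\infty)_{ii}$.

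Let $\mathcal B$ be the set of all $B'$ that satisfy Assumption 1 and, for every $i$,
$$
\|e_i^\top(\hat B-B')G_\infty(B')^{1/2}\|_2\le M_1\delta,\qquad G_\infty(B')_{ii}\le M_1\hat V_i .
$$
The constant $M_1=M_1(k,M)$ is chosen so that $B\in\mathcal B$ on $\mathcal E$. Put $\hat\xi_t=x_t-\hat\lambda\tilde f_t$.

**Lemma 5.** Suppose that $\mathcal B\ne\emptyset$, $1\le h\le T$, $p\in(0,1]$ and $\delta^2\sqrt h\le cp$. For every $N\times N$ matrix $L$, the set $\{LB'^h:B'\in\mathcal B\}$ has a finite subset $\mathcal A$ with $\log|\mathcal A|\lesssim Np\sqrt h\log N$ and
$$
\sup_{B'\in\mathcal B}\min_{A\in\mathcal A}\|A-LB'^h\|_F^2\ \lesssim\ \frac{\delta^2e^{-h/P}}{p\sqrt h}\,\sup_{B'\in\mathcal B}\sum_{s<h}e^{s/P}\|LB'^s\|_F^2 .
$$

The proof applies Maurey's sampling argument (Pisier, 1981) separately to each of the $h$ factors. Independent sparsification at each step of an iteration also appears in numerical linear algebra (Lim and Weare, 2017).

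From now on, expectations concerning the estimator are conditional on $\mathcal E$, except in Theorem 3.

**Lemma 6.** Let $t_0\ge T_0$, and let $L$ and the finite set $\mathcal A$ be $\mathcal F_{t_0}$-measurable. Suppose that, for deterministic $b,\gamma,\mathcal H$,
$$
\|L\|_2\le b,\quad\max_{A\in\mathcal A}\|A\|_2\le Mb,\quad\min_{A\in\mathcal A}\|A-LB^h\|_F^2\le\gamma,\quad\log|\mathcal A|\le\mathcal H.
$$
Take times $t_l=t_1+(l-1)h$, $l\le n'$, with $t_1\ge t_0+h+P\log N$. If $\hat A\in\mathcal A$ minimizes $\sum_l\|L\hat\xi_{t_l+h}-A\hat\xi_{t_l}\|_2^2$, then
$$
\mathbb E\|(\hat A-LB^h)G_h^{1/2}\|_F^2\lesssim P\gamma+b^2\Big(\frac{h\mathcal H}{n'}+N\delta^2\Big).
$$

Its proof uses a small-ball bound in the spirit of Simchowitz et al. (2018).

We can now define the estimator. If $\mathcal B$ is empty or $\eta$ exceeds a small constant, return any table. Otherwise put $W=\operatorname{diag}(\hat V_i^{-1/2})$, $K=\lceil(8M^2)^4\rceil$ and $\tau_*=\lceil P\log(1/\eta)\rceil$. Divide the times after $T_0$ into consecutive blocks $j=0,1,\dots$ of lengths $T_j=\lfloor T/(4(j+1)^2)\rfloor$. For each lag $1\le\tau\le\tau_*$, do the following.

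*Step 1.* Set $s_0=\tau$ and $L_0=W$.

*Step 2.* While $s_j>0$, put $s_{j+1}=\lfloor s_j/K\rfloor$ and $h_j=s_j-s_{j+1}$. Form the set in Lemma 5 with $L=L_j$, $h=h_j$ and $p=e^{-\tau/(4P)}/h_j$. Select $L_{j+1}$ from it by the regression of Lemma 6 on block $j$.

*Step 3.* When $s_j=0$, set $\hat\Psi_\tau=W^{-1}L_j$.

Finally, set $\hat\Psi_0=I$ and $\hat\Psi_\tau=0$ for $\tau>\tau_*$. Compute (2) with $\hat\Psi_h$ in place of $B^h$ and with the estimators in Lemma 4(b).

**Theorem 3.** Assume (5), and suppose that $f_t$ is observed or $N\ge PT$. The estimator above satisfies
$$
\sup_{\Theta(P)}\mathbb E\sup_d\mathcal L_d\ \lesssim\ \frac{P^{3/2}\log N}T .
$$

## 5. Conclusion

For estimating connectedness, the fixed stability margin of KM can be replaced by one that shrinks almost as fast as $T^{-2/3}$. If it shrinks at that rate or faster, neither the table nor the market and idiosyncratic indices can be estimated uniformly well.

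The lower bounds apply to every larger model class, including those with more lags or only moment conditions. The upper bound is proved for Gaussian VAR(1) idiosyncratics, one stable factor and $H\ge P$, with an observed factor or $N\ge PT$. We have not closed the gap of $\sqrt{\log N}$, and we do not know whether the rate is attainable in polynomial time.

## Appendix A. Proofs

### Proof of Lemma 1

Each group selects a given source with probability at most $1/w$, and $q/w\le3/g$. Also $g\ge\sqrt P\ge N^{1/(2M^2)}$. With $r_1=\lceil5M^2\rceil$, the probability that some source is selected by at least $r_1$ groups is at most $N(3/g)^{r_1}\le1/N$.

The columns of the link matrix have disjoint supports. Outside this event, its spectral norm is therefore at most $\beta\sqrt{gr_1}\le1/(2P)$, provided that $c_0\le1/(4r_1)$. Since $\|Q\|_2=1$, we obtain $\|B\|_2\le e^{-2/P}+1/(2P)\le e^{-1/P}$.

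For the simulation, draw $f$ from its known law. For each group, draw $\xi^\circ_{-T}$ from the stationary law without links, and run the recursion $\xi_t^\circ=\rho Q\xi^\circ_{t-1}+Y_t$. Given $Z$, the true and simulated receivers at time $1$ are Gaussian with the same covariance, which is $\succeq I$. Their means differ by a vector of expected norm at most
$$\rho^T\sum_{h\ge0}\rho^h\beta\sqrt{NP}\le Ne^{-2T/P}\le1/N.$$
Their transitions after time $1$ coincide. This gives the total variation bound. ∎

### Proof of Lemma 2

If receiver $i$ has position $u$ in its group, then
$$
\psi_{iJ_l}(h)=\beta a_l\rho^{h-1}\sum_{s<h}e_u^\top Q^s\mathbf 1_{S_l}.
$$
The summands lie in $[0,1]$ and equal $g/m=1/(2n)$ for $s\ge\ell$. Hence
$$
\psi_{iJ_l}(h)=\frac{\beta a_l}{2n}\rho^{h-1}\big(h+O(\ell n)\big).
$$
The sequence $\ell n\rho^{h-1}$ has Euclidean norm $O(\ell n\sqrt P)=o(P^{3/2})$, because $n\le\sqrt P$.

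Let $A(d)=(2\pi)^{-1}\int_d|\sum_{h<H}h\rho^{h-1}e^{-\mathrm ih\omega}|^2d\omega$. Parseval's formula gives $A(d)\lesssim P^3$. Since $H\ge P$, the sum is at least of order $P^2$ at $\omega=0$, and its derivative is $O(P^3)$. Thus $A(d)\gtrsim P^3$ on every long-run band. The constants in both bounds are absolute. The first and last claims follow with $\epsilon_d=\beta^2A(d)/(8n)$, as $\beta^2P^3/n=2\epsilon P/m\asymp\epsilon$.

The response to the partner's shock is half the response to the source's shock. The responses within the group are the entries of $\rho^hQ^h$, so
$$\kappa=\sum_{h<H}\rho^{2h}2^{-\min(h,\ell)}\le2+P/m\le4.$$
No other idiosyncratic shock reaches $i$. ∎

### Proof of Lemma 3

We use $\mathsf p$ for conditional densities of $Y$. The $z_j$ are independent $\mathcal N(0,R)$ vectors, where $R$ is an AR(1) covariance matrix with
$$
\|R\|_2\le P^2,\qquad\operatorname{tr}R\le2TP,\qquad\|R\|_F^2\le2TP^3 .
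$$
Integrate out the sources that $J$ and $J'$ do not share. By exchangeability of the pools,
$$
\mathbb E_0L_JL_{J'}=\chi_r=\mathbb E\int\frac{\mathsf p(y\mid z)^2}{\mathsf p(y)}\,dy,\qquad z=(z_{J_1},\dots,z_{J_r}).
$$

*Conditioning on the other pools.* Let $U=(a_l,S_l,z_{J_l})_{l>r}$, which is independent of $z$. Since $(x,y)\mapsto x^2/y$ is jointly convex, conditioning both densities on $U$ can only increase the expectation. Given $U$, subtract the terms $l>r$ from (7). With probability $2^{-r}$ all remaining bits vanish. Hence $\mathsf p(y\mid U)\ge2^{-r}\varphi(y)$, where $\varphi$ is the standard Gaussian density. Therefore
$$
\chi_r\le2^r\,\mathbb E\exp\Big(\beta^2\sum_{l,l'\le r}a_la'_{l'}O_{ll'}\,z_{J_l}^\top z_{J_{l'}}\Big),\qquad O_{ll'}=|S_l\cap S'_{l'}|,
$$
where $(a',S')$ is an independent copy of $(a,S)$ given $U$.

*Integrating the sources.* The row and column sums of $O$ are at most $g$. After whitening, the exponent is a quadratic form in a standard Gaussian vector, with a symmetric matrix $A$ satisfying $\|A\|_2\le\beta^2gP^2=\epsilon\le1/4$. Its exponential moment is $\det(I-2A)^{-1/2}\le\exp(\operatorname{tr}A+2\|A\|_F^2)$. By (6) and $4\beta^4TP^3\le c_0/g$,
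$$
\chi_r\le2^r\,\mathbb E\exp\Big(2c_0\sum_{l\le r}O_{ll}+\frac{c_0}g\sum_{l,l'\le r}O_{ll'}^2\Big). \tag{8}
$$

*Integrating the overlaps.* Condition on $U$ and $S$. Write $O_{ll'}$ as the sum, over the $g$ cells, of the indicator that $S_l$ and $S'_{l'}$ meet in that cell. In each cell, $S'$ is a uniform injection of $r$ labels into $n+r$ free banks. A product of $t$ distinct indicators therefore has expectation at most $n^{-t}$.

The exponential in (8) is a combination of such products with nonnegative coefficients. Its expectation can thus only increase if the indicators are replaced by independent Bernoulli$(1/n)$ variables. The $O_{ll'}$ then become independent copies of $X\sim\operatorname{Bin}(g,1/n)$, whose mean is $\mu=g/n\in[2\log N,8\log N]$.

Since $X\le g$, each diagonal term contributes at most $\mathbb Ee^{3c_0X}\le e^{6c_0\mu}$. For the other terms, note that $\mathbb P(X=j)\le(e\mu/j)^j\le e^{-j}$ for $j>8\mu$, and that $\mu^2=o(g)$. Thus
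$$\mathbb Ee^{2c_0X^2/g}\le2+\sum_{j\ge0}e^{-j/2}=O(1).$$
Using $e^x\le1+xe^x$, the Cauchy–Schwarz inequality and $\mathbb EX^4=O(\mu^4)$, we get
$$
\mathbb Ee^{c_0X^2/g}\le1+O(c_0\mu^2/g)=1+O(c_0\mu/n).
$$
There are at most $rn$ off-diagonal terms. Consequently $\chi_r\le(2N^{O(c_0)})^r$, with an absolute constant in the exponent. This is at most $\zeta^r$ when $c_0$ is small enough. ∎

### Proof of Theorem 1

Let $\nu$ be the point mass at $1/2$, so that $J_l$ is uniform on its pool. By Lemma 1 and $\mathcal L_d\le2$, it suffices to bound the Bayes risk given $Z$ and the matrices $Y$. The reduction costs $O(1/N)=o(\epsilon)$.

Fix a group and a pool $l$, and let $L^{(j)}$ be the average of $L_J$ given $J_l=j$. Lemma 3 and (6) give
$$\mathbb E_0(L^{(j)})^2\le\zeta\big(1+\zeta/(2w)\big)^{n}\le2\zeta.$$
Given $Z$, the other groups are independent of $(J,Y)$. Every guess $\hat J$ therefore satisfies
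$$
\mathbb P(\hat J=J_l)\le\frac1{2w}\mathbb E_0\max_jL^{(j)}\le\frac{\sqrt{4w\zeta}}{2w}\le\zeta^{-1/2}.
$$

For a receiver $i$, let $\hat J$ maximize $\hat C^H_{ij}(d)$ over pool $l$. With probability $1/2-o(1)$ we have $a_l=1$ and $\hat J\ne J_l$. By Lemma 2, on this event $C^H_{iJ_l}(d)\gtrsim\epsilon/n$ and $C^H_{i\hat J}(d)=0$. The estimate at $\hat J$ is at least the estimate at $J_l$, so these two entries contribute at least $C^H_{iJ_l}(d)/2$ to the sum in (4). Summing over the $n$ pools and the $qm\ge N/4$ receivers gives $\mathbb E\mathcal L_d\gtrsim\epsilon$. The claim follows because $g\asymp\sqrt{P\log N}$. ∎

### Proof of Theorem 2

Here $\epsilon\asymp1$. Let $r_0=\lceil6M\rceil$. Let $\nu_0$ and $\nu_1$ put mass $2^{1-r_0}\binom{r_0}j$ at $j/r_0$, for even and for odd $j\le r_0$ respectively. Their moments of order below $r_0$ agree.

*The two priors are indistinguishable.* Let $L_p$ be the average of $L_J$ given $p$. Independent draws with parameters $p$ and $p'$ agree in each pool with probability $\alpha=(pp'+(1-p)(1-p'))/w\le1/w$. By Newton's forward difference formula,
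$$
\mathbb E_0L_pL_{p'}=\sum_{r=0}^n\binom nr\alpha^r\sum_{j=0}^r(-1)^{r-j}\binom rj\chi_j .
$$
By Lemma 3, the inner sum has modulus at most $(2\zeta)^r$. Integrate both $p$ and $p'$ against $\nu_0-\nu_1$. The terms $r<r_0$ vanish, since $\alpha^r$ has degree at most $r$ in $p$. By (6),
$$
\mathbb E_0\Big(\int L_p\,d(\nu_0-\nu_1)(p)\Big)^2\le4\sum_{r\ge r_0}(2\zeta n/w)^r\le8\zeta^{-r_0}\le8N^{-3}.
$$
The two laws of $(Y,Z)$ are thus within $O(N^{-3/2})$ in total variation. The law of $Z$ is the same under both priors, and the groups are independent given $Z$. The laws of the full data are therefore within $O(qN^{-3/2})=o(1)$.

*The indices are separated.* For one group, put
$$X=\frac2n\sum_la_l\Big(1+\tfrac14\mathbf 1\{J_l\text{ is paired}\}\Big).$$
Given $p$, it has mean $1+p/4$ and variance $O(1/n)$. By Lemma 2, each row total in the group is $\sigma^2+\kappa+\epsilon_*X+o(1)$. Sources and partners contribute $\epsilon_dX+o(1)$ on the band $d$. The group average of the row quantities defining $\mathcal I$ is therefore $F(p)+o(1)$ in $L^1$, where
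$$
F(p)=b_0+\frac{b_1}{\sigma^2+\kappa+\epsilon_*(1+p/4)}
$$
and $b_0,b_1$ are deterministic. In each case $|b_1|\ge1$:

- For $C^H_{\rm Mkt}$, $b_1=\sigma^2$.
- For $C^H$, $-b_1$ is the group average of $\theta_{ii}\ge1$.
- For $C^H_{\rm Ids}(d)$, $b_1=\kappa_d-(\sigma^2+\kappa)\epsilon_d/\epsilon_*\le4-5$. Here $\kappa_d\le\kappa$ is the average contribution of the other group members on $d$.

The derivative $F^{(r_0)}$ thus has constant sign and modulus $\gtrsim1$ on $[0,1]$. The integral $\int F\,d(\nu_0-\nu_1)$ is a fixed multiple of an $r_0$th finite difference of $F$, so its modulus is $\gtrsim1$.

The rows of non-receivers do not depend on the links. The $q\to\infty$ groups have independent links and contain at least a quarter of the banks. Hence $\mathcal I$ concentrates, under the two priors, at two values a distance $\gtrsim1$ apart. Choosing the value nearer to $\hat{\mathcal I}$ defines a test, whose two error probabilities sum to at least $1-o(1)$. Lemma 1 transfers the conclusion to the observed sample and to $\Theta(P)$. ∎

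### Three matrix inequalities

If $\sup_u\|A^u\|_2\le M$, then $\|a^\top A^u\|_2\le M\|a^\top A^s\|_2$ for all vectors $a$ and all $s\le u$. Averaging the squares over $s$ gives
$$
A^u(A^u)^\top\preceq\frac{M^2}{u+1}G_{u+1}(A). \tag{9}
$$
Under Assumption 1 we have $I\preceq G_\infty$, $\|G_\infty\|_2\lesssim P$, and $\|a^\top B^{s+u}\|_2\le Me^{-u/P}\|a^\top B^s\|_2$. The last bound gives
$$
\sum_{u\ge0}e^{u/P}\|a^\top B^u\|_2^2\lesssim a^\top G_{\lceil P\rceil}a,\qquad\Big(\sum_{u\ge0}\|a^\top B^u\|_2\Big)^2\lesssim P\,a^\top G_\infty a. \tag{10}
$$
For the first inequality, group the indices by their residues modulo $\lceil P\rceil$. For the second, expand the square and bound the later factor of each product by the earlier one.

### Proof of Lemma 4

Let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ denote the empirical inner product and norm over $2\le t\le T_0$. Each event below fails with probability $O(N^{-2})$ once its constant is large enough.

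When $N\ge PT$, $\operatorname{Var}(\tilde f_t-f_t)\lesssim P/N\le1/T$. In both cases, therefore, $\max_{t\le T_0}|\tilde f_t-f_t|\lesssim\delta$.

Consider the processes $y_t=\alpha f_t+\alpha'f_{t-1}+b^\top x_{t-1}$, where $b$ has at most $2k$ nonzero entries, and put $|y|^2=\operatorname{Var}(y_t)$. Since $f$ and $\xi$ are independent and $|b^\top\lambda|\lesssim\|b\|_2$,
$$
|y|^2\gtrsim\alpha^2+\alpha'^2+b^\top G_\infty b. \tag{11}
$$
By (10), the spectral density of $y$ is $\lesssim P|y|^2$.

For $X\sim\mathcal N(0,A)$, Laurent and Massart (2000, Lemma 1) give
$$\big|\|X\|_2^2-\operatorname{tr}A\big|\le2\|A\|_F\sqrt s+2\|A\|_2s$$
with probability at least $1-2e^{-s}$. Also, $\exp(\pm\delta\sum_ty_tv_{it}-\tfrac12M\delta^2\sum_ty_t^2)$ has expectation at most one, by successive conditioning. Apply these two facts with $s\asymp\log N$ to a $1/4$-net of $\{|y|=1\}$ for each support of $b$. There are $O(N^{2k})$ points in all. We obtain, for all such $y$ and all $i$,
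$$
\big|\|y\|_T^2-|y|^2\big|\lesssim\sqrt P\,\delta\,|y|^2,\qquad|\langle y,v_i\rangle_T|\lesssim\delta|y|. \tag{12}
$$
By (5), $\sqrt P\delta\to0$. Taking $y_t=x_{i,t-1}$ and $\hat V_i=\|y\|_T^2$ proves (c). The same Gaussian inequality and polarization give $\max_{i,j}|\langle v_i,v_j\rangle_T-\Sigma_{ij}|\lesssim\delta$.

Next,
$$
x_{it}=\lambda_i\tilde f_t-(B\lambda)_i\tilde f_{t-1}+e_i^\top Bx_{t-1}+v_{it}+O(\delta).
$$
Regress $x_{it}$ on $\tilde f_t$, $\tilde f_{t-1}$ and the best $k$ coordinates of $x_{t-1}$. This defines $\hat\lambda_i$ and row $i$ of $\hat B$. Let $y$ have the coefficient errors as its coefficients, and let $\tilde y$ be the same process with $\tilde f$ in place of $f$. By (11), $\|\tilde y-y\|_T\lesssim\delta|y|$. Optimality of least squares and (12) give $|y|^2\lesssim\|\tilde y\|_T^2\lesssim\delta|y|$. With (11), this proves (a) and the bound for $\hat\lambda$.

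The residuals are within $O(\delta)$ of $v_i$ in empirical norm, so their covariance matrix is entrywise within $O(\delta)$ of $\Sigma$. Let $\hat\Sigma$ be an entrywise closest matrix satisfying Assumption 2. Then $\hat\Sigma-\Sigma$ is symmetric, with at most $2k$ nonzero entries per row, each $O(\delta)$. This bounds its spectral norm.

Finally, $f$ has bounded spectral density, so the sample autocovariances of $\tilde f$ at lags $0$ and $1$ have error $O(\delta)$. The Yule–Walker estimators, clipped to the ranges in Assumption 3, complete (b). ∎

### Proof of Lemma 5

Fix $B'\in\mathcal B$. Put $A=e^{1/(2P)}B'$, $A_0=e^{1/(2P)}\hat B$ and $\Delta=A-A_0$, with rows $\Delta_i$. Then $\|A^s\|_2\le M$. By (10), $\Delta_iG_s(A)\Delta_i^\top\lesssim\delta^2$ for every $s$. In particular, the entries of $\Delta$ lie in $[-1,1]$.

Round the nonzero entries of $\Delta_i$ to neighboring points of $T^{-1}\mathbb Z$, independently and without bias. The result $\tilde\Delta_i$ satisfies, for $s\le T$,
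$$
\mathbb E\,\tilde\Delta_iG_s(A)\tilde\Delta_i^\top\le\Delta_iG_s(A)\Delta_i^\top+2kM^2s/T^2\le\delta_1^2,
$$
where $\delta_1$ is a constant multiple of $\delta$.

Let $E_1,\dots,E_h$ be random matrices, all of whose rows are independent. Row $i$ of $E_s$ is a fresh copy of $(\sqrt s/p)\tilde\Delta_i$ with probability $p/\sqrt s$, and zero otherwise. Thus $\mathbb EE_s=\Delta$. Define
$$
\Pi_s=(A_0+E_s)\cdots(A_0+E_1),\qquad F_s=\mathbb E(\Pi_s-A^s)(\Pi_s-A^s)^\top .
$$
We have $\mathbb E\Pi_s=A^s$ and $\Pi_s-A^s=A(\Pi_{s-1}-A^{s-1})+(E_s-\Delta)\Pi_{s-1}$. Hence $F_0=0$ and $F_s=AF_{s-1}A^\top+D_s$. The matrix $D_s$ is diagonal, because the rows of $E_s$ are independent, and
$$
(D_s)_{ii}\le\frac{\sqrt s}p\,\mathbb E\,\tilde\Delta_i\big[A^{s-1}(A^{s-1})^\top+F_{s-1}\big]\tilde\Delta_i^\top .
$$

Choose $c$ so that the hypothesis implies $13M^4\delta_1^2\sqrt h\le p$. We claim that
$$
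F_s\preceq\frac{13M^4\delta_1^2}{p\sqrt s}\,G_s(A),\qquad1\le s\le h. \tag{13}
$$
Suppose that this holds for all smaller indices, and let $u\le s$. Then $F_{u-1}\preceq2G_u(A)/u$. By (9), the bracket in the bound for $D_u$ is $\preceq3M^2G_u(A)/u$. Hence $D_u\preceq3M^2\delta_1^2I/(p\sqrt u)$, and
$$
F_s\preceq\frac{3M^2\delta_1^2}p\sum_{u=1}^su^{-1/2}A^{s-u}(A^{s-u})^\top .
$$
The terms with $u>s/2$ sum to at most $\sqrt{2/s}\,G_s(A)$. For $u\le s/2$, (9) gives $A^{s-u}(A^{s-u})^\top\preceq2M^2G_s(A)/s$, and $\sum_{u\le s/2}u^{-1/2}\le\sqrt{2s}$. Since $9\sqrt2<13$, (13) follows.

The matrices $E_1,\dots,E_h$ have at most $2Np\sqrt h$ nonzero rows in expectation. By (13) and Markov's inequality, some realization has at most $6Np\sqrt h$ nonzero rows and satisfies
$$
\|e^{-h/(2P)}L\Pi_h-LB'^h\|_F^2\lesssim\frac{\delta^2e^{-h/P}}{p\sqrt h}\sum_{s<h}\|LA^s\|_F^2 .
$$
A nonzero row is specified by $(s,i)$, at most $2k$ positions and their grid values. This leaves $N^{O(1)}$ possibilities, which do not depend on $B'$. We have therefore covered $\{LB'^h:B'\in\mathcal B\}$ by $\exp(O(Np\sqrt h\log N))$ balls of the required radius. Choosing a point of the set from each ball that meets it at most doubles the radius. ∎

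### Proof of Lemma 6

Conditioning on $\mathcal E$ leaves the law of the innovations after $T_0$ unchanged, and at most doubles the expectation of a nonnegative variable. The error $r_t=\hat\xi_t-\xi_t=(\lambda-\hat\lambda)f_t-\hat\lambda(\tilde f_t-f_t)$ thus satisfies $\mathbb E\|r_t\|_2^2\lesssim N\delta^2$.

Let $A^*\in\mathcal A$ be closest to $LB^h$ in Frobenius norm. Given $\mathcal F_{t_0}$, the vector $\xi_{t_l}$ has covariance of norm $\lesssim P$. Its conditional mean $B^{t_l-t_0}\xi_{t_0}$ has expected squared norm $\lesssim N^{-2}\cdot NP$. Hence $\mathbb E\|(A^*-LB^h)\xi_{t_l}\|_2^2\lesssim P\gamma$.

The forecast error $\varepsilon_l=\xi_{t_l+h}-B^h\xi_{t_l}$ is independent of $\mathcal F_{t_l}$. Its covariance $\Gamma_h$ satisfies $M^{-1}G_h\preceq\Gamma_h\preceq M^3hI$. The residual at $A^*$ equals $L\varepsilon_l+w_l$, where
$$
w_l=(LB^h-A^*)\xi_{t_l}+Lr_{t_l+h}-A^*r_{t_l},\qquad\mathbb E\|w_l\|_2^2\lesssim P\gamma+b^2N\delta^2 .
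$$
Put $y_l(A)=(A-A^*)\hat\xi_{t_l}$. Optimality of $\hat A$ gives $\sum_l\|y_l(\hat A)\|_2^2\le2\sum_l\langle L\varepsilon_l+w_l,y_l(\hat A)\rangle$. Therefore
$$
\tfrac14\sum_l\|y_l(\hat A)\|_2^2\le\max_{A\in\mathcal A}U(A)+2\sum_l\|w_l\|_2^2,
$$
where $U(A)=\sum_l\big(2\langle L\varepsilon_l,y_l(A)\rangle-\tfrac14\|y_l(A)\|_2^2\big)$.

Let $\alpha=1/(8M^5b^2h)$. Successive conditioning gives $\mathbb E[e^{\alpha U(A)}\mid\mathcal F_{t_0}]\le1$, so $\mathbb E\max_AU(A)\le\mathcal H/\alpha$. Since
$$(\hat A-LB^h)\xi_{t_l}=y_l(\hat A)-(\hat A-A^*)r_{t_l}+(A^*-LB^h)\xi_{t_l},$$
we obtain
$$
\frac1{n'}\,\mathbb E\sum_l\|(\hat A-LB^h)\xi_{t_l}\|_2^2\lesssim P\gamma+b^2\Big(\frac{h\mathcal H}{n'}+N\delta^2\Big). \tag{14}
$$

It remains to pass to the population norm. For $A\in\mathcal A$, let $X=A-LB^h$, so that $2\alpha\|X\Gamma_hX^\top\|_2\le1$. Given $\mathcal F_{t_l-h}$, the vector $\xi_{t_l}$ is Gaussian with covariance $\Gamma_h$. Whatever its mean,
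$$
\mathbb E\big[e^{-\alpha\|X\xi_{t_l}\|_2^2}\mid\mathcal F_{t_l-h}\big]\le\det(I+2\alpha X\Gamma_hX^\top)^{-1/2}\le e^{-\alpha\|X\Gamma_h^{1/2}\|_F^2/2}.
$$
As before, this yields
$$\mathbb E\max_{A\in\mathcal A}\Big[\frac{n'}2\|X\Gamma_h^{1/2}\|_F^2-\sum_l\|X\xi_{t_l}\|_2^2\Big]\le\mathcal H/\alpha.$$
Evaluate the bracket at $\hat A$ and use (14). ∎

### Proof of Theorem 3

Since $\mathcal L_d\le2$ and $\mathbb P(\mathcal E^c)\le1/N\le\eta$, we may assume that $\eta$ is small and condition on $\mathcal E$. Then $P\le T^{2/3}$ and $\tau_*\lesssim P\log T$.

Fix $1\le\tau\le\tau_*$ and put $\varrho=e^{-\tau/(4P)}$. Lemma 5 applies at every stage, because
$$\delta^2h_j^{3/2}/\varrho\lesssim\eta^{3/4}\log^{3/2}(1/\eta)$$
is small. There are $O(\log T)$ stages, so block $j$ provides $n'\gtrsim T_j/h_j\gtrsim2^{-j}T/h_j$ regression times.

*One stage.* Each $L_{j+1}$ equals $L_jB'^{h_j}$ for some $B'\in\mathcal B$. Thus $\|L_j\|_2\lesssim M^j$. For every $B'\in\mathcal B$, (10) and the definition of $\mathcal B$ give $\sum_se^{s/P}\|WB'^s\|_F^2\lesssim N$. Since $h_0\ge\tau/2$, applying (9) to $e^{1/(2P)}B'$ gives $\|L_1\|_F^2\lesssim\varrho^2N/\tau$. Also $\|L_j\|_F\le M^{j-1}\|L_1\|_F$ for $j\ge1$. It follows that, for all $j\ge0$,
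$$
\frac{e^{-h_j/P}}{h_j}\sup_{B'\in\mathcal B}\sum_{s<h_j}e^{s/P}\|L_jB'^s\|_F^2\lesssim M^{2j}\varrho^2\frac N\tau .
$$
By Lemma 5, the conditions of Lemma 6 hold with
$$
b\asymp M^j,\qquad\gamma\asymp M^{2j}\varrho N\delta^2h_j^{3/2}/\tau,\qquad\mathcal H\asymp\varrho Nh_j^{-1/2}\log N .
$$
For $X_j=L_{j+1}-L_jB^{h_j}$, we conclude that
$$
\mathbb E\|X_jG_{h_j}^{1/2}\|_F^2\lesssim(2M^2)^jN\delta^2\big[\varrho\,h_j^{3/2}(1+P/\tau)+1\big].
$$
We have $s_j/K\le s_{j+1}+1\le h_j\le s_j$ and $1\le s_j\le\tau K^{-j}$. By (9) and $2M^2K^{-1/4}\le1/4$,
$$
\mathbb E\|X_jB^{s_{j+1}}\|_F^2\le\frac{M^2K}{s_j}\,\mathbb E\|X_jG_{h_j}^{1/2}\|_F^2\lesssim4^{-j}N\delta^2\big[\varrho\sqrt\tau\,(1+P/\tau)+\tau^{1/4}\big].
$$

*Summing over stages and lags.* The errors telescope:
$$W(\hat\Psi_\tau-B^\tau)=\sum_jX_jB^{s_{j+1}}.$$
Minkowski's inequality and summation over $\tau$ give
$$
\sum_{\tau\le\tau_*}\mathbb E\|W(\hat\Psi_\tau-B^\tau)\|_F^2\lesssim N\delta^2\big(P^{3/2}+\tau_*^{5/4}\big)\lesssim N\eta,
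$$
where the last step uses $P\ge T^{1/M}$. By (10), the omitted lags contribute $\sum_{\tau>\tau_*}\|WB^\tau\|_F^2\lesssim Ne^{-\tau_*/P}\le N\eta$.

*From responses to the table.* Let $\psi_i=(\psi_{ij}(h))_{0\le j\le N,\,h<H}$, and let $\hat\psi_i$ be its estimate. The matrix $\Sigma\operatorname{diag}(\Sigma)^{-1/2}$ has singular values $\asymp1$. By Lemma 4(b), it is estimated within $O(\delta)$ in spectral norm, and each sequence $\psi_{i0}$ is estimated within $O(\delta)$ in Euclidean norm. Therefore
$$
\sum_i\mathbb E\big[\|\hat\psi_i-\psi_i\|_2^2/\hat V_i\big]\lesssim N\eta .
$$
Since $H\ge P$, (10) and Lemma 4(c) give $\|\psi_i\|_2^2\gtrsim(G_{\lceil P\rceil})_{ii}\gtrsim\hat V_i$. Finally, the reverse triangle inequality in $L^2(d)$ and Parseval's formula give, for every band $d$,
$$
\sum_j\Big(\sqrt{\hat C^H_{ij}(d)}-\sqrt{C^H_{ij}(d)}\Big)^2\le\Big\|\frac{\hat\psi_i}{\|\hat\psi_i\|_2}-\frac{\psi_i}{\|\psi_i\|_2}\Big\|_2^2\le\frac{4\|\hat\psi_i-\psi_i\|_2^2}{\|\psi_i\|_2^2}.
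$$
Averaging over $i$ yields $\mathbb E\sup_d\mathcal L_d\lesssim\eta$. ∎
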